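# Near-Linear Bit Complexity for Inference in Recursive Cardinality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive Cardinality models place potentials on the counts of nested subsets of $D$ binary variables. The known fast inference algorithm assumes exact arithmetic. In floating point, its error guarantee can require $\Omega(D)$-bit numbers, which makes it quadratic. We show that an *arbitrary* nonnegative vector and a log-concave vector, each with $n$ entries of $p$ bits, can be convolved to relative error $2^{-p}$ *in every entry* using $\tilde O(np)$ bit operations. We then compute the partition function to relative error $2^{-p}$, all marginals to additive error $2^{-p}$, and exact samples, in time nearly linear in the size of the potential tables. This holds on nesting trees of any shape, provided that the potentials off one path of the tree are log-concave or sufficiently close to it. It also holds for all positive fixed-width integer tables on trees of polylogarithmic depth. Conversely, arbitrary potentials on any three large sets that do not lie on a path encode $(\max,+)$-convolution. Finally, we combine one arbitrary cardinality potential with a pairwise model of bounded treewidth and bounded total coupling per variable.

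## 1 Introduction

Tarlow, Swersky, Zemel, Adams and Frey (2012) introduced Recursive Cardinality (RC) models. They showed that balanced RC models admit marginalization and sampling in $O(D\log^2 D)$ arithmetic operations, by passing messages between count variables and computing each message with an FFT. They also warned of numerical trouble for large $D$.

That trouble affects the complexity bound itself. Take uniform unary potentials and the single cardinality potential $f(c)=1/\binom Dc$. Every count is equally likely, so every entry of the root message $\binom Dc$ matters. These entries span a factor of about $2^D$, while the usual FFT error bound is relative to the largest entry. To rely on that bound one must carry $\Omega(D)$ bits per number. This is no faster than summing each convolution directly.

We ask when near-linear inference is possible once every bit operation is counted. Our answer has three parts.

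First, a convolution can be computed accurately in near-linear time whenever *one* input is nearly log-concave (Theorem 2). The other input may have any pattern of zeros and any dynamic range.

Second, a suitable measure of distance from log-concavity accumulates only along single paths of the nesting tree. With an adaptive message schedule, inference is therefore fast unless three branches that are all far from log-concave meet at a node (Theorem 1).

Third, three such branches can encode $(\max,+)$-convolution (Theorem 4). We know of no near-linear algorithm for that problem.

## 2 Related Work

### 2.1 Maximization Algorithms

The $(\max,+)$-convolution of $A$ and $B$ is the sequence $\max_{i+j=k}(A_i+B_j)$. It is a standard source of hardness in fine-grained complexity (Cygan et al., 2019). If one sequence is concave, matrix searching solves it in linear time (Aggarwal et al., 1987). Eppstein (1990) treats costs with a few convex and concave pieces. Felzenszwalb and Huttenlocher (2004) use such structure for max-product messages.

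Bringmann and Cassis (2023) give an $\tilde O(n\Delta)$ algorithm when *both* integer sequences are within $\Delta$ of concave. They cover the nearly optimal pairs by boxes on which both sequences are nearly linear. We borrow the idea of such a cover. In our setting one sequence has no structure, so we need a different kind of box and a different counting argument.

### 2.2 Summation Algorithms

The FFT tree for count distributions goes back to Belfore (1995). Keich (2005) improves FFT accuracy by exponential tilting, which we also use, and Peres et al. (2021) apply tilting to Poisson-binomial tails. Wilson and Keich (2016) guarantee relative accuracy in every entry for general nonnegative vectors, without a near-linear worst-case bound.

The closest result is due to van der Hoeven (2008). He multiplies polynomials in near-linear time with error small relative to the Newton polygon. This gives entrywise accuracy when both inputs are nearly log-concave, so it handles the upward pass for a single cardinality potential. It does not give that accuracy once a message has passed through an arbitrary potential.

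Feng and Jin (2025) meet a similar precision barrier in approximately counting knapsack solutions, and obtain exponent $3/2$. A nearly linear randomized scheme for that problem has since appeared (arXiv:2612.19605).

## 3 Rough Cardinality Potentials

### 3.1 Model Structure

Let $\mathcal S$ be a family of nonempty subsets of $[D]$, $D\ge2$, any two of which are disjoint or comparable. The model is

$$\mu(\boldsymbol y)=\frac{w(\boldsymbol y)}Z,\qquad w(\boldsymbol y)=\prod_{s\in\mathcal S}f_s(z_s),\qquad z_s=\sum_{d\in s}y_d,$$

where $\boldsymbol y\in\{0,1\}^D$, $f_s\ge0$ and $Z>0$. By adding constant potentials, we assume that $\mathcal S$ contains $[D]$ and all singletons. The tables have $N=\sum_s(|s|+1)$ entries in total. For a balanced family, $N=O(D\log D)$.

The *nesting tree* joins each set to its smallest strict superset, and joins $[D]$ to one extra leaf. We place $z_s$ and $f_s$ on the edge above $s$.

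Logarithms are base 2. A *$p$-bit float* is a number $m2^e$, where the integers $m\ge0$ and $e$ have at most $p$ bits. An estimate $\hat x$ has *relative error* $\epsilon$ if $|\hat x-x|\le\epsilon x$, so zeros must be exact. We count bit operations on a random-access machine, and $\tilde O$ hides polylogarithmic factors.

### 3.2 Roughness

A *vector* is a nonnegative, finitely supported function on $\mathbb Z$. Tables are extended by zero. Let $X(b)$ be the least $X\ge1$ such that

$$b(x)\,b(y)\le X\,b(x+g)\,b(y-g)\qquad\text{for all }x\le y,\ \ 0\le g\le y-x, \tag{1}$$

with $X(b)=\infty$ if there is none. The *roughness* of $b$ is $\chi(b)=\log X(b)$. It is zero exactly when $b$ is log-concave, a term that for us includes having interval support. Shifting or reversing a vector does not change its roughness.

**Lemma 1.**

1. For pointwise products, $X(ab)\le X(a)X(b)$.
2. For convolutions, $X(a*b)\le X(a)+X(b)$.
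3. If $b\neq0$ and $\chi(b)<\infty$, then $b$ has interval support, and there $\log b$ is within $\chi(b)$ of its least concave majorant.
4. If $b$ has interval support, and there $\psi-\delta\le\log b\le\psi$ for a concave $\psi$, then $\chi(b)\le2\delta$.

*Proof.* Parts 1 and 4 follow directly from (1).

For part 2, let $c=a*b$ and expand

$$c(x)c(y)=\sum_{i,i'}a(i)b(x-i)\cdot a(i')b(y-i').$$

If $i'-i\ge g$, apply (1) to $a$. The term is at most

$$X(a)\;a(i+g)b(x-i)\cdot a(i'-g)b(y-i').$$

Otherwise put $h=g-(i'-i)$. Then $0<h\le(y-i')-(x-i)$, so we may apply (1) to $b$ with shift $h$. The term is at most

$$X(b)\;a(i')b(x+g-i')\cdot a(i)b(y-g-i).$$

Within each case, distinct pairs $(i,i')$ give distinct terms of the expansion of $c(x+g)c(y-g)$. Summing proves part 2.

For part 3, inequality (1) rules out gaps in the support. Let $G$ be the majorant minus $\log b$. Between consecutive zeros $x<y$ of $G$, the majorant is affine. Let $z$ maximize $G$ on $[x,y]$, and assume by symmetry that $2z-x\le y$. Applying (1) to $x$ and $2z-x$ with $g=z-x$ gives

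$$2G(z)\le\chi(b)+G(2z-x)\le\chi(b)+G(z).\qquad\square$$

Part 2 says that convolution adds at most 1 to the *larger* roughness. It resembles the Shapley–Folkman principle (Starr, 1969). Part 3 is a discrete stability statement in the manner of Hyers and Ulam (1952).

Give the edge above $s$ the weight $\chi(f_s)$, and let the weight of a path be the sum of its edge weights. For $m\in\{2,3\}$, let $\tau_m$ be the largest $t$ such that some node starts $m$ edge-disjoint paths, each of weight at least $t$. Thus $\tau_3\le\tau_2$.

**Theorem 1.** *Suppose the table entries are $p$-bit floats, where $p\ge\log N$.*

1. *In $\tilde O(N(p+\tau_3))$ bit operations, one can deterministically compute $Z$ to relative error $2^{-p}$ and the distribution of every $z_s$ to $\ell_1$ error $2^{-p}$.*
2. *After that computation, each exact sample from $\mu$ costs $\tilde O(Np)$ expected bit operations.*
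3. *In $\tilde O(N(p+\tau_2))$ bit operations, one can deterministically compute every probability $\mu(z_s=c)$ to relative error $2^{-p}$.*

*The algorithms need not be given $\tau_2$ or $\tau_3$.*

The singletons of $\mathcal S$ supply the marginals of the variables.

### 3.3 Examples

**One arbitrary potential.** Every unary potential is log-concave. If at most one potential fails to be log-concave, then $\tau_2=0$. In particular, with any unary potentials and any single cardinality potential, all marginals can be found to relative accuracy in time $\tilde O(Dp)$.

**A path of arbitrary potentials.** Allow arbitrary potentials along one path of the nesting tree, and suppose that the others have total roughness at most $r$ along every chain of sets. A path meets at most two branches at any node, so $\tau_3\le2r$.

**Positive tables.** Suppose all entries are positive $p$-bit integers and the tree has depth $h$. Then $\chi(f_s)\le2p$ and $\tau_2=O(ph)$. At polylogarithmic depth, every such model is solved in time nearly linear in its input length $Np$.

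**Hierarchical smoothness and sparsity.** Suppose each non-unary log-potential varies by at most $\Delta$, as with a $P^n$ potential (Kohli et al., 2009) or a spike at zero of that strength. Then $\tau_2=O(\Delta h)$, whatever the unary potentials are.

## 4 Accurate Convolution

**Theorem 2.** *Let $a,b$ be nonzero vectors of $p$-bit floats on $\{0,\dots,n-1\}$, with $p\ge\log n\ge 1$ and $\chi(b)<\infty$. Let $c=a*b$. Each of the following can be done deterministically in $\tilde O(n(p+\chi(b)))$ bit operations.*

1. *Compute every $c(k)$ to relative error $2^{-p}$.*
2. *Given a vector $\pi$ of $p$-bit floats, with mass at most 2 and support inside that of $c$, compute both marginals of*
$$\Pi(i,j)=\pi(i+j)\,\frac{a(i)b(j)}{c(i+j)}$$
*to $\ell_1$ error $2^{-p}$, where $0/0=0$. The outputs are nonnegative and vanish wherever the true marginals do.*

**Overview.** We cover the significant terms $a(i)b(k-i)$ by squares in the $(i,k)$ plane on which $b$ is nearly geometric. On such a square, a single input index $i$ is nearly dominant for every output $k$. We can then truncate $a$ and multiply integers. The main task is to show that the squares have total side length $O(n\log n)$.

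### 4.1 Relevant Terms

Let $J$ be the support of $b$, and let $\psi$ be the least concave majorant of $\lfloor\log b\rfloor$ on $J$. A convex hull scan finds it in time $\tilde O(np)$. Put

$$\delta(b)=\Big\lceil\max_J\big(\psi-\lfloor\log b\rfloor\big)\Big\rceil,$$

and write $\delta=\delta(b)$. By Lemma 1,

$$\psi-\delta\le\log b\le\psi+1,\qquad \delta\le\chi(b)+2,\qquad\chi(b)\le2\delta+2. \tag{2}$$

Let $\alpha_i=\lfloor\log a(i)\rfloor$ and $M(i,k)=\alpha_i+\psi(k-i)$, with $M(i,k)=-\infty$ when $a(i)b(k-i)=0$. Let $m_k=\max_iM(i,k)$.

Fix $P=Cp$ for a large constant $C$, and let $R=P+\delta+2$. Call $(i,k)$ *relevant* if $M(i,k)$ is finite and at least $m_k-R$. Each term is at most $2^{M(i,k)+2}$, and $c(k)\ge2^{m_k-\delta}$. Hence

$$a(i)b(k-i)\le2^{-P}c(k)\qquad\text{for every irrelevant pair }(i,k). \tag{3}$$

### 4.2 Covering by Squares

Call a square $I\times K$ *flat* if $K-I\subseteq J$ and, on the interval $K-I$, the function $\psi$ is within $4R$ of its chord.

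Start with $[0,n')^2$, where $n'\in[2n,4n)$ is a power of two, and apply these rules recursively:

- Discard a square that has no relevant pair.
- Otherwise, keep it if it is flat.
- Otherwise, split it into four equal squares.

A unit square with a relevant pair is flat. So the kept squares are disjoint and cover every relevant pair.

**Lemma 2.** *The squares visited have total side length $O(n\log n)$.*

*Proof.* Fix a side length $\ell$, and write $Q(u,v)=[u\ell,(u+1)\ell)\times[v\ell,(v+1)\ell)$. We show that at most two squares are split on each antidiagonal $u+v=\text{const}$.

Suppose at least three of its squares contain relevant pairs. Take relevant pairs $(i,k')\in Q(u,v+t)$ and $(i',k)\in Q(u+t,v)$ in the two outermost ones, so that $t\ge2$. Set $j_0=k-i'$ and $j_1=k'-i$. Both lie in $J$, and hence $[j_0,j_1]\subseteq J$.

The differences $i'-i$ and $k'-k$ lie between $(t-1)\ell$ and $(t+1)\ell$, and they sum to $j_1-j_0$. It follows that $k-i$ and $k'-i'$ lie in the middle half of $[j_0,j_1]$. These two points sum to $j_0+j_1$.

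Relevance gives $M(i,k)\le M(i',k)+R$ and $M(i',k')\le M(i,k')+R$. When we add these inequalities, the entries of $a$ cancel:

$$\psi(k-i)+\psi(k'-i')\le\psi(j_0)+\psi(j_1)+2R.$$

Let $G$ be $\psi$ minus its chord over $[j_0,j_1]$. The last inequality says that $G(k-i)+G(k'-i')\le2R$. A nonnegative concave function is at least a quarter of its maximum throughout the middle half of its domain. Therefore $\max G\le4R$.

Every square strictly between the outermost two has $K-I\subseteq[j_0,j_1]$. Its chord lies above the long chord, so it is flat. Only the outermost two squares can be split.

There are fewer than $2n'/\ell$ antidiagonals. So the visited squares of side $\ell/2$ have total side length at most $8n'$, and there are $O(\log n)$ scales. $\square$

The rules can be applied efficiently. Flatness takes $O(\ell)$ evaluations of $\psi$. To test relevance, we need $\max_{i\in I}M(i,k)$ for each $k\in K$.

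Let $E\ge1$ bound the absolute values of all finite $\alpha_i$ and $\psi(j)$. For this search only, replace $\alpha_i=-\infty$ by $-5E$, and extend $\psi$ so that it falls by $5E$ per step away from $J$. The extension is concave. Genuine entries of $M$ are at least $-2E$ and artificial ones are at most $-3E$, so we can tell them apart. Concavity gives

$$M(i,k)+M(i',k')\ge M(i,k')+M(i',k)\qquad(i<i',\ k<k').$$

The smallest maximizing $i$ is therefore nondecreasing in $k$. Solving the middle $k$ and recursing on both sides finds all the maxima with $O(\ell\log\ell)$ evaluations on $O(p)$-bit rationals. On the initial square, the same search gives the $m_k$. By Lemma 2, the whole cover costs $\tilde O(np)$.

### 4.3 Summing over a Square

Take a kept square $I\times K$ of side $\ell$. Let $\lambda$ be the slope of its chord, or 0 if $\ell=1$. Choose an $O(p)$-bit float $\rho$ with $|\log\rho-\lambda|\le1/\ell$, and define

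$$\tilde a(i)=a(i)\rho^{-i}\quad(i\in I),\qquad \tilde b(j)=b(j)\rho^{-j}\quad(j\in K-I).$$

For $k\in K$, the square contributes $\rho^k\sum_{i\in I}\tilde a(i)\tilde b(k-i)$ to $c(k)$. By flatness and (2), all entries of $\tilde b$ are positive and within a factor $2^H$ of each other, where $H=4R+\delta+3$.

Compute $\tilde a$, $\tilde b$ and the powers of $\rho$ to $P$ significant bits. Let $i^*$ maximize $\tilde a$, and set to zero every $\tilde a(i)<2^{-H-P}\tilde a(i^*)$. For each $k\in K$, a term removed in this way is $O(2^{-P})$ times the term with index $i^*$ and the same $k$. It is therefore $O(2^{-P})c(k)$.

After scaling by powers of two, both vectors consist of integers with $O(H+P)=O(p+\chi(b))$ bits. Pack each vector into one integer, with enough padding to prevent carries, and multiply (Schönhage & Strassen, 1971). This gives their convolution exactly in time $\tilde O(\ell(p+\chi(b)))$.

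### 4.4 Proof of Theorem 2

Add the contributions of the kept squares. Each $c(k)$ has at most $n$ nonzero terms. By (3) and Section 4.3, each omitted term is $O(2^{-P})c(k)$. All roundings are relative errors in sums and products of nonnegative numbers. The total relative error is thus $O(n2^{-P})\le2^{-p}$, and Lemma 2 gives the running time. This proves part 1.

For part 2, use the computed $c$ to form $\tilde u(k)=\rho^k\pi(k)/c(k)$ for $k\in K$ on each kept square. Up to relative error $O(n2^{-P})$, and before truncation,

$$\Pi(i,k-i)=\tilde u(k)\,\tilde a(i)\,\tilde b(k-i).$$

Truncate $\tilde u$ just as we truncated $\tilde a$. A newly omitted term is $O(2^{-P})$ times another entry of $\Pi$, namely the one with the same $i$ and with $k$ maximizing $\tilde u$. Entries of $\Pi$ are at most 2, and terms omitted earlier are $O(2^{-P})\pi(k)$. The total omitted mass is therefore $O(n^2 2^{-P})$.

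The square's contributions to the two marginals are

$$\tilde a(i)\sum_{k\in K}\tilde u(k)\tilde b(k-i)\qquad\text{and}\qquad\tilde b(j)\sum_{i\in I:\ i+j\in K}\tilde a(i)\tilde u(i+j).$$

Both sums are integer convolutions of the same size as before. We have only omitted and rounded nonnegative terms, so the claim about supports also holds. $\square$

## 5 Accurate Sum-Product Formulation

### 5.1 Detailed Description

We now prove Theorem 1. As in Tarlow et al. (2012), we pass messages on a binary tree of counts. Replace each node that has more than two children by a balanced binary tree. Give each new edge the constant potential on its possible counts. New edges have weight zero, so neither $\tau_2$ nor $\tau_3$ increases.

Every internal node now has degree three and requires one of its counts to be the sum of the other two. The ranges of the counts, summed over all nodes, total $O(N\log D)$.

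A leaf sends the potential on its edge. An internal node convolves its two incoming messages and multiplies the result by the potential on the outgoing edge. When sending to a child, it first reverses the other child's message.

Let $r(u\to v)$ be the greatest weight of a path that starts at $v$ with the edge $vu$. Let $L(u\to v)$ be the number of leaves on the $u$ side of that edge. Induction with parts 1 and 2 of Lemma 1 gives

$$X(m_{u\to v})\le L(u\to v)\,2^{r(u\to v)},$$

and hence

$$\chi(m_{u\to v})\le r(u\to v)+\log(D+1). \tag{4}$$

We perform every step to relative error $\eta=2^{-C'p}$, for a large constant $C'$, and round messages to $O(p)$ significant bits. Exponents also have $O(p)$ bits, because nonzero entries lie between $2^{-O(D2^p)}$ and $2^{O(D2^p)}$.

Each node behind a message contributes its error once. A computed message therefore has relative error $O(D\eta)$ and the correct support. It satisfies (4) up to an additive constant.

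### 5.2 Inward Messages

A fixed root could force us to convolve two rough messages, so we choose the order adaptively.

Maintain the subtree $U$ of unprocessed internal nodes. While $|U|\ge2$, each leaf of $U$ has two incoming messages ready. Its *key* is the smaller of their two $\delta$-values from Section 4.1, where $\delta=\infty$ if the support has a gap. Process the leaf with the smallest key using Theorem 2, and remove it from $U$.

**Lemma 3.** *The smallest key is $O(\tau_3+\log D)$.*

*Proof.* Take two leaves $v,v'$ of $U$, and suppose that all four of their incoming messages have $r>\tau_3$. Then two paths of weight greater than $\tau_3$ leave $v$ through its inputs. A third runs through $U$ to $v'$ and continues through an input of $v'$. These paths are edge-disjoint, which contradicts the definition of $\tau_3$. So some input has $r\le\tau_3$, and (2) and (4) finish the proof. $\square$

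The last node has three incoming messages, and at least one has $r\le\tau_3$. Convolve the message of smallest $\delta$ with either of the others, reversing as above when necessary. Multiplying pointwise by the third message gives the unnormalized distribution of the third edge's count. Its sum is $Z$.

By Theorem 2, this pass costs $\tilde O(N(p+\tau_3))$.

### 5.3 Outward Messages

**Additive accuracy.** Normalize the distribution on the last edge, and visit the nodes in reverse order. At each node, let $a$ and $b$ be the two vectors that were convolved there. Given the outgoing count $k$, the conditional law of the input indices is

$$\frac{a(i)b(j)}{(a*b)(k)},\qquad i+j=k. \tag{5}$$

Part 2 of Theorem 2 thus converts the distribution of the outgoing count into the distributions of both input counts.

Using computed messages changes (5) by relative error $O(D\eta)$, and a stochastic kernel does not increase $\ell_1$ distance. After at most $D$ steps, the error is $O(D^2\eta)\le2^{-p}$. The mass and support conditions of Theorem 2 hold throughout. This proves part 1 of Theorem 1.

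**Relative accuracy.** At any node, at most one incoming message has $r>\tau_2$. Every convolution in ordinary two-pass belief propagation therefore has an input of roughness $O(\tau_2+\log D)$. Part 1 of Theorem 2 computes all messages, and hence all beliefs, to relative error $O(D\eta)$. This proves part 3.

### 5.4 Drawing an Exact Sample

Draw the count on the last edge from its computed belief. Then draw the remaining counts from (5), using the stored messages and exact normalization. Call the resulting law $q$. It has the same support as $\mu$, and there $q(\boldsymbol y)/\mu(\boldsymbol y)=1\pm O(D^2\eta)$.

Accept $\boldsymbol y$ with probability

$$\frac{w(\boldsymbol y)}{2\hat Z\,q(\boldsymbol y)}\in[\tfrac14,1],$$

where $\hat Z$ is the computed partition function. An accepted sample has law proportional to $w$, so it is exact.

Each random choice can be made exactly from fair bits. Compare a uniform real number with the cumulative probabilities, all evaluated to $t$ bits. Start with $t=p$, and double $t$ while the comparison is undecided. With $n$ alternatives, it is undecided with probability $O(n2^{-t})$.

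At precision $t$, one choice costs $\tilde O(nt)$ and the acceptance probability costs $\tilde O(Nt)$. Neither requires recomputing a message. The expected cost per sample is $\tilde O(Np)$, which completes the proof of Theorem 1. $\square$

### 5.5 Minor Extensions

**One-sided near-concave maximization.** Let $A,B$ be sequences of $n$ integers with polylogarithmically many bits, where $B$ is within $\Delta$ of a concave function. Apply Theorem 2 to $2^{\Lambda A}$ and $2^{\Lambda B}$, with $\Lambda=\lceil\log n\rceil+3$. Each output is within a factor $2n$ of its largest term and at least half of it, which determines that term. So the $(\max,+)$-convolution costs $\tilde O(n(1+\Delta))$. This is the bound of Bringmann and Cassis (2023), with no concavity assumption on $A$.

**Convex pieces.** The method also handles kernels such as truncated quadratics and power laws.

**Proposition 1.** *In the setting of Theorem 2, replace the assumption on $\chi(b)$ by a given partition of the support of $b$ into $m$ intervals, on each of which $\log b$ is concave or convex. Then $a*b$ can be computed to entrywise relative error $2^{-p}$ in $\tilde O(mnp)$ bit operations.*

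*Proof.* By linearity, it suffices to treat one convex piece $J$. Let $\psi$ be the greatest convex minorant of $\lfloor\log b\rfloor$ on $J$. Then $\psi\le\log b\le\psi+1$, and we take $\delta=0$.

Partition the band $k-i\in J$ into maximal dyadic squares. Their total side length is $O(n\log n)$, since each parent square crosses one of two boundary lines. Run Section 4 separately on each of these squares, taking $m_k$ within that square. The monotonicity in the search is reversed. Only Lemma 2 needs a new proof.

Suppose that $Q(u,v)$ and $Q(u+t,v+t)$, with $t\ge9$ and $\ell\ge2$, contain relevant pairs $(i,k)$ and $(i',k')$. All squares on this diagonal share one interval $K-I$, which contains $j=k-i$ and $j'=k'-i'$. With $g=i'-i>8\ell$, relevance gives

$$[\psi(j'+g)-\psi(j')]-[\psi(j)-\psi(j-g)]\le2R.$$

Let $\sigma_-$ and $\sigma_+$ be the extreme slopes of $\psi$ on $K-I$. At least three quarters of the $g$ increments in the first bracket are at least $\sigma_+$, and the rest are at least $\sigma_-$. The symmetric upper bounds hold in the second bracket. Thus $g(\sigma_+-\sigma_-)/2\le2R$.

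It follows that $\psi$ is within $2\ell(\sigma_+-\sigma_-)\le R$ of its chord, so the whole diagonal is flat. At most nine squares per diagonal are therefore split at each scale, as required. $\square$

### 5.6 Major Extension

Tarlow et al. (2012) also combine cardinality potentials with pairwise trees. We treat one global potential together with a graph $\mathcal E$ of bounded treewidth:

$$w(\boldsymbol y)=f\Big(\sum_dy_d\Big)\prod_d\theta_d(y_d)\prod_{dd'\in\mathcal E}\theta_{dd'}(y_d,y_{d'}).$$

Here $f$ and the $\theta_d$ are arbitrary nonnegative tables, and the $\theta_{dd'}$ are positive. Define the total coupling per variable as

$$\Gamma=\max_d\sum_{d':\,dd'\in\mathcal E}\log\frac{\max\theta_{dd'}}{\min\theta_{dd'}}.$$

**Theorem 3.** *Fix $\kappa$. Suppose that $\mathcal E$ has treewidth at most $\kappa$, that $Z>0$, and that all entries are $p$-bit floats with $p\ge\log D$. Then $Z$ and all variable marginals can be computed to relative error $2^{-p}$ in $\tilde O(D(p+\Gamma))$ bit operations. An exact sample has the same expected cost.*

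*Proof.* For fixed $\kappa$, one can find in linear time a rooted binary tree decomposition with $O(D)$ bags, depth $O(\log D)$, and bag size at most $\omega=3\kappa+3$ (Bodlaender & Hagerup, 1998).

Let $W_t$ be the set of variables that occur only in bag $t$ or below it. For each assignment to the other variables of that bag, form the vector of total weights of assignments to $W_t$, indexed by their count. Include every unary and pairwise factor that touches $W_t$. This vector is a nonnegative combination of at most $2^\omega$ shifted convolutions of the children's vectors. All these vectors have total length $O(D\log D)$.

Let $X_t$ be the supremum of $X$ over the count vectors of the model induced on $W_t$, with arbitrary unary potentials. The vectors above have this form. Delete the edges at those variables of $W_t$ that lie in bag $t$. Up to a common scale, this changes all weights by factors in $[1,2^{\omega\Gamma}]$, so it changes $X$ by a factor of at most $2^{2\omega\Gamma}$.

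What remains splits into at most $\omega$ single variables and the sets of the two children. Lemma 1 gives

$$X_t\le2^{2\omega\Gamma}\,(\omega+X_{t_1}+X_{t_2}),$$

with missing children omitted. Every count vector therefore has roughness $O((1+\Gamma)\log D)$. Theorem 2 computes them all, and $Z$ is the inner product of the root vector with $f$.

For marginals, use $\mu(y_d=v)=\theta_d(v)Z^{-1}\,\partial Z/\partial\theta_d(v)$ and apply the chain rule backwards through the recurrence. Each convolution in this pass has a reversed count vector as one input, so Theorem 2 applies again. All quantities are nonnegative, and relative errors grow by a factor $D^{O(1)}$.

For sampling, descend through the recurrence, choosing summands in proportion to their computed weights. Then apply the correction of Section 5.4. $\square$

## 6 Three Rough Branches

Three sets fail to lie on a common path of the nesting tree exactly when two of them are disjoint and the third either contains both or is disjoint from both.

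**Theorem 4.** *Let $\mathcal S$ be any nested family containing three sets of size at least $2n$ that do not lie on a common path. The $(\max,+)$-convolution of $A,B\in\{0,\dots,W\}^n$, where $n,W\ge2$, reduces to $O(\log W)$ inference queries of the kind in part 1 of Theorem 1. These queries are on $\mathcal S$, have $p=O(\log(NW))$, and use log-concave potentials on all other sets. The remaining work is $\tilde O(Np)$ per query.*

*Proof.* Let $s_1,s_2$ be the disjoint sets and $s_3$ the third. Recursively compute the convolution of $\lfloor A/2\rfloor$ and $\lfloor B/2\rfloor$, stopping at the zero sequences, and let $F$ be twice the result. Then

$$e_k=\max_{i+j=k}(A_i+B_j)-F_k\in\{0,1,2\}.$$

Put $\Lambda=\lceil\log n\rceil+6$. For $0\le i,j<n$, set

$$f_{s_1}(i)=2^{\Lambda A_i}\Big/\binom{|s_1|}{i},\qquad f_{s_2}(j)=2^{\Lambda B_j}\Big/\binom{|s_2|}{j}.$$

If $s_3$ contains both sets, put $f_{s_3}(k)=2^{-\Lambda F_k}$ and pin every variable outside $s_1\cup s_2$ to zero.

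If the three sets are disjoint, put $f_{s_3}(2n-k)=2^{-\Lambda F_k}/\binom{|s_3|}{2n-k}$. Pin the variables outside them to zero, and require the global count to equal $2n$.

Unspecified entries of the three tables are zero, and all unmentioned potentials are constant. Round the tables to relative error $1/100$.

In both cases, the total weight of the event $z_{s_1}+z_{s_2}=k$ lies between $0.9\cdot2^{\Lambda e_k}$ and $1.1\,n\,2^{\Lambda e_k}$. Each of these events has probability $n^{-O(1)}$, so the query gives its weight within a factor of two. Since $2^\Lambda\ge64n$, that determines $e_k$. $\square$

With $D=4n$ and $W=n$, the construction can use $N=O(n)$ and $\tau_3=O(n\log n)$. So an $\tilde O(N(1+\tau_3)^\gamma)$ inference algorithm at logarithmic precision would give an $\tilde O(n^{1+\gamma})$ algorithm for $(\max,+)$-convolution with entries at most $n$.

The construction also explains why Theorem 1 uses two parameters. Take $s_3=[D]$ and make its potential constant. Then $\tau_3=0$, yet the distribution of $z_{s_3}$ to *relative* accuracy still determines the entire convolution.

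## 7 Discussion

Nesting alone makes balanced RC models fast in exact arithmetic. At finite precision, the placement of the rough potentials also matters. One path of arbitrary potentials permits near-linear inference, while three arbitrary potentials on separate large branches are at least as hard as $(\max,+)$-convolution.

Theorem 4 is a reduction, not an unconditional lower bound, and we do not claim that the linear dependence on $\tau_3$ is optimal. Our bound also ignores the sizes of the rough sets. It would be useful to know whether arbitrary potentials on all sets of size at most $m$ can be allowed at a cost polynomial in $m$. Finally, we have not implemented the algorithms, so the problem size at which they overtake direct summation is unknown.
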